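# Glyph Extraction from Smooth Surfaces of Full Rank: A Critical Exponent for Nuclear Norm and ℓ_q Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the splitting of a sampled surface into a background and a sparse glyph by minimizing a nuclear norm plus an ℓ_q penalty. The background is assumed to be $C^s$ and may have full rank. The glyph occupies at most a fraction $\delta$ of each row and column of an $n\times n$ grid. We show that $q_s=(2s-3)/(2s-1)$ is a critical exponent. For $0<q\le q_s$, noise-free data, and a regularization parameter in a range that starts at order $1/n$ and is limited by the depth and width of the glyph, every global minimizer has mean error $O(\delta^{s-1/2})$ on the glyph. This rate is attained, and a surface without a glyph is returned unchanged. For $q>q_s$ and parameters of order $1/n$, the model can invent a glyph. For the smoothed model with $s>1/2$, any $0<q\le 1$, and suitable parameters, we bound the error of every stationary point, also for noisy data. The error bounds follow from a new perturbation inequality for the nuclear norm that holds for all real matrices.

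**Keywords** Glyph extraction · Robust principal component analysis · Nuclear norm · Non-convex regularization · Ridge leverage scores

**Mathematics Subject Classification** 65F22 · 65F55 · 15A60 · 90C26

## 1 Introduction

Let a carved surface be sampled on a uniform $n\times n$ grid, and let $D$ be the matrix of heights. We write $D=B_0+G_0$, where $B_0$ samples the uncarved surface and the sparse matrix $G_0$ is the glyph. Azzarelli, Buccini, El Hachimi, and Reichel [3] estimate these components with the Low-Rank Splitting (LRS) model

$$\min_{B+G=D}\ J(B,G),\qquad J(B,G)=\|B\|_*+\frac{\mu}{q}\|G\|_q^q,\qquad 0<q\le1. \tag{1}$$

Here $\|\cdot\|_*$ is the nuclear norm and $\|G\|_q^q=\sum_{i,j}|G_{ij}|^q$. Their computations use the smoothed model

$$\min_{B+G=D}\ \|B\|_*+\frac{\mu}{q}\sum_{i,j}\left(G_{ij}^2+\varepsilon^2\right)^{q/2}, \tag{2}$$

with $\mu$ a moderate multiple of

$$\overline\mu=q\,\|D\|_*/\|D\|_q^q. \tag{3}$$

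They give conditions under which limit points of the alternating direction method of multipliers (ADMM) are stationary for (2), and they observe that $q<1$ can yield better glyphs than $q=1$. This leaves open whether the computed glyph is close to the true one, and what is gained by lowering $q$.

The obstacle is that a sampled smooth surface typically has full rank, so exact recovery results for low-rank matrices do not apply. We therefore dispense with the rank. Our main tool, Theorem 1, states that all real square matrices $B$ and $H$ of the same size satisfy

$$\|B+H\|_*\ \ge\ \|B\|_*+c_0\max_{\pi}\sum_i|H_{i,\pi(i)}|-C_0\sum_{i,j}\varphi_B(|H_{ij}|). \tag{4}$$

The maximum is over permutations, the constants are absolute, and $\varphi_B$ is an explicit concave function of one variable, determined by the ridge leverage scores of $B$. If $B$ samples a $C^s$ surface with $s>3/2$, then $\varphi_B(a)=O(a^{q_s}/n)$, where

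$$q_s=\frac{2s-3}{2s-1}. \tag{5}$$

Thus, an ℓ_q penalty with $q\le q_s$ outweighs whatever can be saved in nuclear norm by altering a smooth background. Suppose that $G_0$ has at most $w=\delta n$ nonzero entries in each row and column, in arbitrary positions. We obtain the following results.

- Let $s>3/2$ and $q\le q_s$. Let $\mu$ lie between a large multiple of $1/n$ and a bound set by $w$ and the depth of the glyph. Then every global minimizer of (1) has mean error $O(\delta^{s-1/2})$ on the glyph. The error over the whole image is bounded in proportion to the area of the glyph, and it vanishes if there is no glyph (Theorem 2).
- Both exponents are sharp. For $q>q_s$ and $\mu=O(1/n)$, there is an uncarved $C^s$ surface on which the model returns a nonzero glyph (Theorem 4). The rate $\delta^{s-1/2}$ is attained (Theorem 5).
- For a $C^\infty$ background, fixed $q<1$ and $\beta<1$, a suitable $\mu$, and large $n$, the signed support of every glyph with a given minimal depth and $w\le n^\beta$ is found exactly (Corollary 1). For $q=1$ this can fail for all $\mu$ already when $w=2$ (Proposition 2).
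- Let $s>1/2$ and $0<q\le1$. For suitable $\mu$ and $\varepsilon$, every stationary point of (2) has mean error $O(\varepsilon)$, plus a term due to noise. When $q\ge q_s$ and $\delta$ is small, $\varepsilon$ may be of order $\delta^{s-1/2}$ (Theorem 3).

Several earlier analyses are related to ours. For $q=1$, exact recovery of an incoherent low-rank matrix is shown in [5] for random supports and in [6, 12] for deterministic ones. The perturbation bounds in [1, 12] allow a dense remainder. They can be applied to a truncated SVD of $B_0$ and then give error estimates for convex models, but these estimates involve the discarded remainder over the entire image. The alternating projection method in [14] has entrywise error bounds and produces no false outliers. It takes a rank and a coherence parameter as input, and it requires the remainder to be small relative to the last retained singular value. The non-convex models in [11, 15] are analyzed for a low-rank ground truth. Matrix completion without exact low rank is treated in [7, 16]. We are not aware of an earlier inequality like (4), or of a result that ties $q$ to the smoothness of the background.

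Section 2 describes the assumptions on the data, and Sect. 3 proves (4). The error bounds are derived in Sect. 4. Section 5 contains three examples that show their limits, and Sect. 6 concludes.

## 2 Description of the Data

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The notation $a\lesssim b$ means $a\le Cb$. Constants are absolute in Sect. 3. Elsewhere they may depend on $s$, and in Sect. 4.2 also on $q$.

### 2.1 The Background

Let $B\in\mathbb R^{n_1\times n_2}$, $N=n_1+n_2$, and $t>0$. The *ridge leverage scores* $\ell_1(B,t),\dots,\ell_N(B,t)$ are the diagonal entries of $BB^T(BB^T+t^2I)^{-1}$, followed by those of $B^TB(B^TB+t^2I)^{-1}$; see, e.g., [2]. Set $\ell_B(t)=\max_i\ell_i(B,t)$.

**Assumption 1** There are $s>1/2$ and $M>0$ such that $B_0\in\mathbb R^{n\times n}$ satisfies

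$$\ell_{B_0}(Mnu)\le\frac1n\min\{u^{-\theta},u^{-2}\}\quad\text{for all }u>0,\qquad\theta=\frac{2}{2s+1}.$$

This assumption is invariant under permutations of the rows and columns. We record that

$$q_s=\frac{1-2\theta}{1-\theta},\qquad 1-q_s=\frac{\theta}{1-\theta}=\frac1{s-1/2}.$$

Write $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. The $C^s$ norm of a function $g$ on $[0,1]$ is $\sup|g|$ plus the $\alpha$-Hölder constant of $g^{(k)}$. Let $\mathcal C^s(M)$ be the set of functions $f$ on $[0,1]^2$ whose sections $f(x,\cdot)$ and $f(\cdot,y)$ all have $C^s$ norm at most $M$. The *sample* of $f$ is the matrix $[f(x_i,x_j)]$, where $x_i=(i-1/2)/n$.

**Lemma 1** *Let $s>1/2$. The sample of any $f\in\mathcal C^s(M)$ satisfies Assumption 1 with $M$ replaced by $C_sM$, where $C_s$ depends only on $s$.*

*Proof* Let $B$ be the sample and $t=Mnu$. By symmetry, it suffices to treat row scores, for which

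$$\ell_i(B,t)=\max_{z\ne0}\frac{(Bz)_i^2}{\|Bz\|^2+t^2\|z\|^2}.$$

The vector $Bz$ samples $g=\sum_jz_jf(\cdot,x_j)$, whose $C^s$ norm is at most $M\sqrt n\|z\|$. Take $m$ consecutive grid points that include $x_i$, and let $p$ be the Taylor polynomial of $g$ of degree $k$ at $x_i$. At these points, $|g-p|\le(m/n)^sM\sqrt n\|z\|$.

Moreover, $p(x_i)^2$ is bounded by a constant times the mean of $p^2$ over these points. This is trivial for bounded $m$. For large $m$, Markov's inequality for $p'$ shows that $|p|$ is at least half its maximum at a fixed fraction of the points. Consequently,

$$\ell_i(B,t)\lesssim\frac1m+\frac{(m/n)^{2s}}{nu^2},\qquad1\le m\le n.$$

If $1\le nu^\theta\le n$, then $m=\lfloor nu^\theta\rfloor$ gives $\ell_i\lesssim u^{-\theta}/n$. If $nu^\theta<1$, the same bound follows from $\ell_i\le1$. Finally, $\ell_i\le nM^2/t^2=u^{-2}/n$ for all $u$. The constant is absorbed by enlarging $M$. □

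### 2.2 The Glyph

**Assumption 2** The support $\Omega$ of $G_0$ has at most $w$ elements in each row and each column, where $1\le w\le n$ is an integer. We set $\delta=w/n$.

For a fixed number of oblique strokes, $\delta$ is proportional to their width. Long strokes parallel to an axis make $\delta$ large, and our bounds then say little. We say that $G_0$ has *depth at least* $h$ if its nonzero entries have modulus at least $h$.

A *matching* is a set of matrix positions with at most one element in each row and column. We measure errors in the norm

$$\|H\|_\diamond=\max_{\Pi\text{ matching}}\ \sum_{(i,j)\in\Pi}|H_{ij}|.$$

By König's edge coloring theorem, $\Omega$ is a union of $w$ matchings. Hence, for $H\in\mathbb R^{n\times n}$,

$$\sum_{\Omega}|H_{ij}|\le w\|H\|_\diamond,\qquad\|H\|_1\le n\|H\|_\diamond,\qquad\|H\|_\infty\le\|H\|_\diamond. \tag{6}$$

## 3 An Inequality for the Nuclear Norm

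The nuclear norm is an integral over $t$ of the sum of the ridge leverage scores. We first estimate how this sum changes at a single scale $t$, and then integrate.

### 3.1 A Single Scale

For a real skew-symmetric $N\times N$ matrix $K$, define

$$R(K)=K(I+K)^{-1}=I-(I+K)^{-1},\qquad d(K)=\operatorname{tr}R(K).$$

The matrix $R=R(K)$ satisfies $R^TR=RR^T=\frac12(R+R^T)=K^TK(I+K^TK)^{-1}$. Therefore,

$$\|R\|\le1,\quad\|I-R\|\le1,\quad\|Re_i\|^2=\|R^Te_i\|^2=R_{ii},\quad d(K)=\|R\|_F^2. \tag{7}$$

The resolvent identity reads

$$R(K_1)-R(K_2)=(I-R(K_1))(K_1-K_2)(I-R(K_2)). \tag{8}$$

For $W\subset\{1,\dots,N\}$, let $P_W$ be the coordinate projection onto $W$. Let $X^W=(I-P_W)X(I-P_W)$ be the matrix $X$ with the rows and columns in $W$ set to zero. We need three auxiliary results.

**Lemma 2** *Let $I-T$ be invertible and $\Xi=X(I-T)^{-1}Y$. If $\|X\|,\|Y\|\le1$ and $\|\Xi\|\le3$, then*

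$$\|\Xi\|_*\le2\|X\|_F\|Y\|_F+20\|T\|_F^2.$$

*Proof* Obtain $T_0$ from $T$ by setting the singular values larger than $1/2$ to zero, and let $\Xi_0=X(I-T_0)^{-1}Y$. Then $\|\Xi_0\|\le2$ and $\|\Xi_0\|_*\le2\|X\|_F\|Y\|_F$. The difference

$$\Xi-\Xi_0=X(I-T)^{-1}(T-T_0)(I-T_0)^{-1}Y$$

has rank at most $4\|T\|_F^2$ and spectral norm at most $5$. □

**Lemma 3** *For skew-symmetric $K$ and any $W$, we have $d(K^W)\le d(K)$ and*

$$\|R(K^W)-R(K)^W\|_*\le22\sum_{i\in W}R(K)_{ii}.$$

*Proof* Setting rows and columns to zero does not increase any singular value, which gives the first claim.

Let $R=R(K)$ and let $U$ be the complement of $W$. The symmetric part of $I-R$ is positive definite, so the block $I-R_{WW}$ is invertible. By block inversion, the only nonzero block of $R(K^W)-R^W$ is $R_{UW}(I-R_{WW})^{-1}R_{WU}$. Its spectral norm is at most $2$, as it is a difference of two contractions. By (7), each of $R_{UW}$, $R_{WU}$, and $R_{WW}$ has squared Frobenius norm at most $\sum_{i\in W}R_{ii}$. Now apply Lemma 2. □

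The next proof is the volume sampling argument of [9, 10].

**Lemma 4** *Let $E$ be skew-symmetric with at most $m$ nonzero entries per column. Then there is a set $V$ with $|V|\le2m\,d(E)$ and $\|(I-P_V)E\|_F^2\le2d(E)$.*

*Proof* Draw a set $\mathcal J$ of columns with probability $\det(E_{\mathcal J}^TE_{\mathcal J})/\det(I+E^TE)$. Differentiating $\log\det(I+zE^TE)$ at $z=1$ gives $\mathbb E|\mathcal J|=d(E)$.

Let $a_j$ be the distance of column $j$ from the range of $E_{\mathcal J}$. Adding $j\notin\mathcal J$ to $\mathcal J$ multiplies the determinant by $a_j^2$, whence $\mathbb E\sum_ja_j^2=\mathbb E|\mathcal J|$. Thus, some $\mathcal J$ satisfies $|\mathcal J|+\sum_ja_j^2\le2d(E)$. Let $V$ be the union of the supports of its columns. Then $\|(I-P_V)Ee_j\|\le a_j$ for all $j$. □

We can now bound the decrease of $d$ under a perturbation. The essential feature is that an entry of $E'$, however large, contributes at most $L^2$.

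**Proposition 1** *Let $K$, $E'$, and $F$ be skew-symmetric, let $E=E'+F$, and let $L>0$ satisfy $L\ge\|R(K)\|_\infty$. Define*

$$\Lambda=\min\Big\{NL,\ \ L\sum_{i,j}\min\{|E'_{ij}|,L\}+\sqrt{NL}\,\|F\|_F\Big\}.$$

*There are absolute constants $c,C>0$ such that for every set $W_0$ there is a set $V$ with*

$$d\big((K+E)^{W_0}\big)-d(K)\ge c\big(L|V|+\|E^{V\cup W_0}\|_F^2\big)-C\Big(\Lambda+\sum_{i\in W_0}R(K)_{ii}\Big).$$

*Proof* If $\Lambda=NL$, take $V=\{1,\dots,N\}$ and use $d(K)\le NL$. Otherwise $\|F\|_F\le\sqrt{NL}$, so $\|F\|_F^2\le\Lambda$.

*Step 1: Removing crowded rows and columns.* Let $E_1$ consist of the entries of $E'$ of modulus larger than $L$, let $m_1$ be their number, and set $E_2=E-E_1$. Then

$$L^2m_1+L\|E'-E_1\|_1+\sqrt{NL}\,\|F\|_F=\Lambda,\qquad\|E_2\|_F^2\le4\Lambda. \tag{9}$$

Let $0<\eta<1$. Implicit constants do not depend on $\eta$ until it is fixed in Step 4. Let $W_1$ index the columns of $E_1$ with more than $\eta/L$ nonzero entries, so that $L|W_1|\le\Lambda/\eta$. Define

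$$W=W_0\cup W_1,\qquad\Delta=\Lambda/\eta+\sum_{i\in W_0}R(K)_{ii},$$

and let $R=R(K^W)$ and $R_0=R(K)^W$. Lemma 3 and $\|R-R_0\|\le2$ give

$$\|R-R_0\|_*\le22\Delta,\qquad\|R-R_0\|_F^2\le44\Delta,\qquad d(K^W)\ge d(K)-23\Delta. \tag{10}$$

*Step 2: Near orthogonality.* Set

$$Q=R(E^W),\qquad T=RQ,\qquad\omega=d(E^W)+\Delta,\qquad\xi=\eta\omega+\Delta.$$

Note that $\Lambda\le\Delta\le\xi\le2\omega$ and $\|Q\|_F^2\le\omega$. By (7)–(9), we have $d(E_1^W)\le2d(E^W)+2\|E_2\|_F^2\lesssim\omega$.

Apply Lemma 4 to $E_1^W$ with $m=\eta/L$, and call the resulting set $V_1$. Write $P=P_{V_1}$, $X_k=(I-P)E_k^W$ for $k=1,2$, and $X=X_1+X_2$. Then

$$L|V_1|\lesssim\eta\omega,\qquad\|X_1\|_F^2\lesssim\omega,\qquad\|X_2\|_F^2\lesssim\Delta.$$

Since $Q=E^W(I-Q)$, we have

$$Q=PQ+X(I-Q). \tag{11}$$

The rows and columns of $R_0$ have norm at most $\sqrt L$. Hence $\|R_0P\|_F^2\lesssim\eta\omega$. Each column $x$ of $X_1$ has at most $\eta/L$ nonzero entries, so $\|R_0x\|^2\le L\|x\|_1^2\le\eta\|x\|^2$. It follows that $\|R_0X\|_F^2\lesssim\xi$. Now (10) and (11) yield

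$$\|T\|_F^2\lesssim\xi,\qquad\|QR_0\|_F^2\lesssim\xi. \tag{12}$$

For the second bound we used $\|QR\|_F=\|RQ\|_F$, which holds because $Q$ and $R$ are normal.

*Step 3: Expansion of the trace.* Multiplying out shows that

$$I+K^W+E^W=(I+K^W)(I-T)(I+E^W).$$

Thus $I-T$ is invertible, and

$$(I+K^W+E^W)^{-1}=(I-Q)(I+T)(I-R)+\Xi,\qquad\Xi=(I-Q)T(I-T)^{-1}T(I-R).$$

The first identity shows that $\|\Xi\|\le3$, so Lemma 2 gives $\|\Xi\|_*\le22\|T\|_F^2$. Taking traces, we obtain

$$d\big((K+E)^W\big)=d(K^W)+d(E^W)-\operatorname{tr}\big((2R-R^2)Q\big)+\operatorname{tr}(TQ)-\operatorname{tr}T^2-\operatorname{tr}\Xi. \tag{13}$$

By (12), the last three terms are $O(\sqrt{\xi\omega})$.

Let $S=2R_0-R_0^2$. By (10), replacing $2R-R^2$ by $S$ changes (13) by $O(\Delta)$. We have $\|S\|_\infty\le3L$ and $\|S\|_F\le3\sqrt{NL}$. By (11),

$$\operatorname{tr}(SQ)=\operatorname{tr}(SPQ)+\operatorname{tr}(SX_1)+\operatorname{tr}(SX_2)-\operatorname{tr}(QSX).$$

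In view of (9), the moduli of these four terms are at most

$$3\|R_0P\|_F\|Q\|_F,\qquad3L\sqrt{m_1}\,\|X_1\|_F,\qquad3\Lambda,\qquad3\|QR_0\|_F\|X\|_F,$$

respectively. Each of them is $O(\sqrt{\xi\omega})$.

*Step 4: Conclusion.* Combining these bounds with (10), we find an absolute constant $C'$ such that

$$d\big((K+E)^W\big)-d(K)\ge\omega-C'\sqrt{\xi\omega}\ge\omega-C'\sqrt\eta\,\omega-C'\sqrt{\Delta\omega}.$$

Fix $\eta$ with $C'\sqrt\eta\le1/4$. The right-hand side is then at least $\omega/2-C'^2\Delta$. The set $V=W_1\cup V_1$ satisfies $L|V|\lesssim\omega$ and $\|E^{V\cup W_0}\|_F^2\le\|X\|_F^2\lesssim\omega$. Finally, $d((K+E)^{W_0})\ge d((K+E)^W)$ by Lemma 3. □

### 3.2 Integration over the Scales

For $A\in\mathbb R^{n_1\times n_2}$, set

$$K_A=\begin{bmatrix}0&A\\-A^T&0\end{bmatrix},\qquad R_t(A)=R(K_A/t),\qquad d_t(A)=d(K_A/t).$$

The diagonal entries of $R_t(A)$ are the scores $\ell_i(A,t)$. If $\sigma_k$ are the singular values of $A$, then $d_t(A)=2\sum_k\sigma_k^2/(\sigma_k^2+t^2)$. Hence,

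$$\int_0^\infty d_t(A)\,dt=\pi\|A\|_*,\qquad\int_t^\infty d_\tau(A)\frac{d\tau}\tau=\log\det\big(I+A^TA/t^2\big). \tag{14}$$

We also have

$$|R_t(A)_{ij}|\le\frac1{2t}\int_0^t\big(\ell_i(A,\tau)+\ell_j(A,\tau)\big)\,d\tau. \tag{15}$$

Indeed, a normal matrix $R$ satisfies $|R_{ij}|\le\frac12(|R|_{ii}+|R|_{jj})$, where $|R|=(R^TR)^{1/2}$. It remains to apply to the eigenvalues $\sigma^2$ of $K_A^TK_A$ the inequality

$$\frac{\sigma}{\sqrt{\sigma^2+t^2}}\le\frac\sigma t\arctan\frac t\sigma=\frac1t\int_0^t\frac{\sigma^2}{\sigma^2+\tau^2}\,d\tau,$$

which is $\sin y\le y$ for $y=\arctan(t/\sigma)$.

Now fix $B$ and $H=H'+F$ in $\mathbb R^{n_1\times n_2}$, and let $A=B+H$. Define

$$L(t)=\int_0^\infty\frac{\ell_B(\tau)}{\max\{t,\tau\}}\,d\tau,\qquad\varphi_B(a)=\int_0^\infty L(t)\min\Big\{\frac at,L(t)\Big\}dt, \tag{16}$$

$$\Lambda_t=\min\Big\{NL(t),\ \ L(t)\sum_{i,j}\min\Big\{\frac{|H'_{ij}|}t,L(t)\Big\}+\sqrt{NL(t)}\,\frac{\|F\|_F}t\Big\}. \tag{17}$$

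Until the last line of the proof of Theorem 1, we replace $\ell_B$ in these definitions by $\ell(t)=\ell_B(t)+\nu t^{-1/3}$ with $\nu>0$. Let $\tilde\ell(t)=\int_t^\infty\ell(\tau)\,d\tau/\tau$. Then $L$ is nonincreasing, $\tilde\ell\le L$, and $tL(t)=\int_0^t\tilde\ell(\tau)\,d\tau$ increases continuously from $0$ to $\infty$. The function $\Lambda_t$ is integrable, since it is $O(t^{-1/3})$ at zero and $O(t^{-7/6})$ at infinity.

By (15), $\|R_t(B)\|_\infty\le L(t)$. We may therefore apply Proposition 1 to $K_B/t$ and $K_H/t=K_{H'}/t+K_F/t$, for which $\Lambda\le2\Lambda_t$. With the constant $C$ of that proposition, define

$$\Gamma_t=d_t(A)-d_t(B)+2C\Lambda_t,\qquad\Gamma=\int_0^\infty\Gamma_t\,dt=\pi\big(\|A\|_*-\|B\|_*\big)+2C\int_0^\infty\Lambda_t\,dt.$$

The choice $W_0=\emptyset$ gives sets $V_t$ with

$$L(t)|V_t|+\|K_H^{V_t}/t\|_F^2\lesssim\Gamma_t. \tag{18}$$

In particular, $\Gamma_t\ge0$. An arbitrary choice $W_0=W$ gives

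$$d_t(A)-d(K_A^W/t)\le\Gamma_t+C\ell(t)|W|. \tag{19}$$

The next lemma shows that $\Gamma$ controls how far the scores of $A$ can exceed those of $B$.

**Lemma 5** *Let $r_i(t)=\max\{\ell_i(A,t)-C\tilde\ell(t),0\}$ and $\bar r_i=\int_0^\infty r_i(t)\,dt$. Then $\sum_{i=1}^N\bar r_i\le2\Gamma$.*

*Proof* Fix $t$ and let $W$ be the set of row indices with $r_i(t)>0$. Let $A_W$ be the submatrix formed by these rows, and let $A'$ be $A$ with these rows set to zero. Then

$$\log\frac{\det(t^2I+A^TA)}{\det(t^2I+A'^TA')}=-\log\det\big(I-A_W(t^2I+A^TA)^{-1}A_W^T\big)\ge\sum_{i\in W}\ell_i(A,t).$$

Since $K_{A'}=K_A^W$, it follows from (14) and (19) that the left-hand side is at most $\int_t^\infty\Gamma_\tau\,d\tau/\tau+C\tilde\ell(t)|W|$. The same argument applies to the columns. Therefore $\sum_ir_i(t)\le2\int_t^\infty\Gamma_\tau\,d\tau/\tau$, and integration over $t$ completes the proof. □

We are ready to prove (4), together with a variant that is needed for the smoothed model.

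**Theorem 1** *There are absolute constants $c_0,C_0>0$ such that, for all $B,H\in\mathbb R^{n_1\times n_2}$ and with $\varphi_B$ defined by (16),*

$$\|B+H\|_*\ge\|B\|_*+c_0\|H\|_\diamond-C_0\sum_{i,j}\varphi_B(|H_{ij}|).$$

*More generally, for any splitting $H=H'+F$, the last sum may be replaced by $\int_0^\infty\Lambda_t\,dt$, with $\Lambda_t$ defined by (17).*

*Proof* The first claim follows from the second with $F=0$. For the second, we show that $\|H\|_\diamond\lesssim\Gamma$.

Let $\Pi$ be a matching of nonzero entries of $H$. We regard its elements $e=(i,j)$ as positions in the upper right block of $K_H$, so that each index in $\{1,\dots,N\}$ occurs at most once. Let $\kappa>0$ be a constant to be chosen. Define $t_e$ by $|H_e|=\kappa\,t_eL(t_e)$, and set

$$\Pi_t=\{e\in\Pi:\ t_e/2\le t\le t_e\}.$$

Fix $t$ and write $V=V_t$ and $E=K_H^V/t$. Let $\Pi'$ consist of the elements of $\Pi_t$ with no index in $V$. Let $Y$ be the $N\times N$ matrix with entries $\operatorname{sign}H_e$ on $\Pi'$ and zeros elsewhere. Then $\|Y\|\le1$ and

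$$\langle Y,E\rangle=\sum_{e\in\Pi'}|H_e|/t\ge\kappa L(t)|\Pi'|.$$

Set $R'=R(K_A^V/t)$ and $R''=R(K_B^V/t)$. By (8),

$$E=R'-R''+R'E+(I-R')ER''.$$

By (7), $\|R'^TY\|_F^2=\sum_{\Pi'}R'_{ii}$ and $\|R''Y^T\|_F^2=\sum_{\Pi'}R''_{jj}$. The Cauchy–Schwarz inequality therefore gives

$$\langle Y,E\rangle\le\langle Y,R'-R''\rangle+\sum_{(i,j)\in\Pi'}\big(R'_{ii}+R''_{jj}\big)+\|E\|_F^2. \tag{20}$$

The definition of $r_i$ and (15) imply

$$\ell_i(A,t)\le CL(t)+r_i(t),\qquad|R_t(A)_{ij}|\le CL(t)+(\bar r_i+\bar r_j)/t.$$

Hence, by Lemma 3 and (18),

$$\|R'-R_t(A)^V\|_*+\|R''-R_t(B)^V\|_*\lesssim\Gamma_t+\sum_ir_i(t).$$

Up to an error of this size, we may replace $R'$ and $R''$ in (20) by $R_t(A)$ and $R_t(B)$. Using (18) once more, we obtain

$$\kappa L(t)|\Pi'|\le C''\Big(L(t)|\Pi'|+\Gamma_t+\sum_ir_i(t)+\frac1t\sum_{(i,j)\in\Pi_t}(\bar r_i+\bar r_j)\Big),$$

where $C''$ is absolute and does not depend on $\kappa$. Choose $\kappa=2C''$. Since $|\Pi_t|\le|\Pi'|+|V|$, it follows from (18) that

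$$L(t)|\Pi_t|\lesssim\Gamma_t+\sum_ir_i(t)+\frac1t\sum_{(i,j)\in\Pi_t}(\bar r_i+\bar r_j).$$

We integrate over $t$. As $L$ is nonincreasing, the integral of the left-hand side is at least

$$\sum_{e\in\Pi}\frac{t_eL(t_e)}2=\frac1{2\kappa}\sum_{e\in\Pi}|H_e|.$$

The integral of the right-hand side is at most $\Gamma+(1+\log2)\sum_i\bar r_i$, which is $O(\Gamma)$ by Lemma 5. Thus $\|H\|_\diamond\lesssim\Gamma$. Letting $\nu\to0$, by dominated convergence, completes the proof. □

## 4 Accuracy of the Extracted Glyph

Let Assumption 1 hold, and let $L$ be defined by (16) with $B=B_0$. Since $0<\theta<1$, integration gives

$$L(Mnu)\lesssim\zeta(u)/n,\qquad\zeta(u)=\min\{u^{-\theta},u^{-1}\}. \tag{21}$$

If $s>3/2$, then $\theta<1/2$ and $\zeta^2$ is integrable. Splitting the following integral at $u=(a/M)^{1/(1-\theta)}$, we get

$$\varphi_{B_0}(a)\lesssim\frac Mn\int_0^\infty\zeta(u)\min\Big\{\frac a{Mu},\zeta(u)\Big\}du\lesssim\frac Mn\min\Big\{\Big(\frac aM\Big)^{q_s},1\Big\}. \tag{22}$$

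In particular, $\varphi_{B_0}(a)\lesssim M^{1-q}a^q/n$ for all $0<q\le q_s$.

### 4.1 Global Minimizers

**Theorem 2** *Let $D=B_0+G_0$ satisfy Assumptions 1 and 2 with $s>3/2$, let $G_0$ have depth at least $h$, and let $0<q\le q_s$. There are constants $c_1\in(0,1]$ and $C_1,C_2>0$, depending only on $s$, with the following property. If*

$$C_1\frac{M^{1-q}}n\le\frac\mu q\le c_1\frac{h^{1-q}}w, \tag{23}$$

*then every global minimizer $(B^*,G^*)$ of (1) satisfies*

$$\|G^*-G_0\|_\diamond+\frac\mu q\sum_{(i,j)\notin\Omega}|G^*_{ij}|^q\le C_2M\delta^{s-1/2}\,\frac{|\Omega|}w. \tag{24}$$

*In particular:*

*(i) the mean of $|G^*-G_0|$ over $\Omega$ is at most $C_2M\delta^{s-1/2}$;*

*(ii) $\|G^*-G_0\|_q^q\lesssim(M\delta^{s-1/2})^q\,|\Omega|$;*

*(iii) if $G_0=0$, then the lower bound in (23) alone implies $G^*=0$.*

*Proof* A feasible pair has the form $(B_0+H,G_0-H)$. For $|g|\ge h$ and all real $x$,

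$$|g|^q-|g-x|^q\le|g|^{q-1}|x|\le h^{q-1}|x|.$$

For $|x|\le|g|$ this follows from $(1-y)^q\ge1-y$ on $[0,1]$, and otherwise it is immediate. By (6) and (23), the penalty on $\Omega$ therefore decreases by at most $c_1\|H\|_\diamond$.

Take $c_1\le c_0/2$. By (22), we can choose $C_1$ so that $C_0\varphi_{B_0}(a)\le\mu a^q/(2q)$ for all $a\ge0$. Theorem 1 then gives

$$J(B_0+H,G_0-H)-J(B_0,G_0)\ge\frac{c_0}2\|H\|_\diamond+\frac\mu{2q}\sum_{(i,j)\notin\Omega}|H_{ij}|^q-C_0\sum_\Omega\varphi_{B_0}(|H_{ij}|). \tag{25}$$

Let $a_0=M\delta^{s-1/2}$. Since $(s-1/2)q_s=s-3/2$, we have $(M/n)(a/M)^{q_s}=(a_0/w)(a/a_0)^{q_s}$. Young's inequality and (22) yield

$$C_0\varphi_{B_0}(a)\le\frac{c_0a}{4w}+O\Big(\frac{a_0}w\Big).$$

By (6), the quantity subtracted in (25) is at most $\frac{c_0}4\|H\|_\diamond+O(a_0|\Omega|/w)$. The left-hand side of (25) is nonpositive at a minimizer, and (24) follows.

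Statement (i) is a consequence of (6). For (ii), we use (i) and Jensen's inequality on $\Omega$. Outside $\Omega$, (23) and (24) give

$$\sum_{(i,j)\notin\Omega}|G^*_{ij}|^q\lesssim M^q\delta^{s-3/2}|\Omega|\le a_0^q|\Omega|.$$

For (iii), we have $\Omega=\emptyset$, and $h$ may be taken arbitrarily large. □

For thinner glyphs, the support is found exactly. We use the fact that nonzero entries of ℓ_q minimizers cannot be arbitrarily small; cf. [8].

**Corollary 1** *Fix $s>3/2$, $0<q\le q_s$, $M$, $h$, and*

$$0<\beta<\frac{s-3/2}{s-1/2+1/(1-q)}.$$

*Let $n$ be large enough in terms of these numbers. If the data are as in Theorem 2, $w\le n^\beta$, and $\mu/q=c_1h^{1-q}/w$, then every global minimizer of (1) satisfies $\operatorname{sign}G^*=\operatorname{sign}G_0$.*

*Proof* Condition (23) holds for large $n$. Let $b=(\mu/q)^{1/(1-q)}=h\,(c_1/w)^{1/(1-q)}\le h$. Since $|\Omega|\le nw$, the right-hand side of (24) is at most $C_2Mw^{s-1/2}n^{3/2-s}$, which is smaller than $b$ for large $n$. By (6), the signs on $\Omega$ are correct.

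Moving a nonzero entry $a$ of $G^*$ into $B^*$ raises the nuclear norm by at most $|a|$. Minimality gives $(\mu/q)|a|^q\le|a|$. Hence $|a|\ge b$, and so $(\mu/q)|a|^q\ge b$. By (24), no such entry lies outside $\Omega$. □

For a $C^\infty$ surface, $s$ is arbitrary, so every $0<q<1$ and every $0<\beta<1$ is allowed.

### 4.2 Stationary Points

A feasible pair $(B^*,G^*)$ is *stationary* for (2) if the matrix with entries

$$Y_{ij}=\mu\,G^*_{ij}\big((G^*_{ij})^2+\varepsilon^2\big)^{q/2-1}$$

is a subgradient of the nuclear norm at $B^*$. This is the notion used in [3, Theorem 1]. The next result allows an arbitrary noise matrix $Z$ and makes no assumption on the depth of the glyph.

**Theorem 3** *Let $D=B_0+G_0+Z$, where Assumptions 1 and 2 hold, and let $0<q\le1$ and $0<\varepsilon\le M$. There are constants $c_3,C_3,C_4>0$, depending only on $s$ and $q$, with the following property. If*

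$$\frac{C_3}n\Big(\frac M\varepsilon\Big)^{1-\min\{q,q_s\}}\le\mu\varepsilon^{q-1}\le\frac{c_3}w, \tag{26}$$

*then every stationary point of (2) satisfies*

$$\|B^*-B_0\|_\diamond\le C_4\Big(n\varepsilon+\frac{\|Z\|_F^2}{w\varepsilon}\Big).$$

*In particular, if $Z=0$, then $\|G^*-G_0\|_1\le C_4n^2\varepsilon$, and the sum of $|G^*-G_0|$ over $\Omega$ is at most $C_4nw\varepsilon$.*

*Proof* Let $H=B^*-B_0$, $\lambda=\mu\varepsilon^{q-1}$, and $\lambda_0=n^{-1}(M/\varepsilon)^{1-\min\{q,q_s\}}$. Define

$$\gamma_{ij}=|G^*_{ij}|/\varepsilon,\qquad\chi_{ij}=\min\{\gamma_{ij}^2,\gamma_{ij}^q\},\qquad\chi=\sum_{(i,j)\notin\Omega}\chi_{ij}.$$

Then $|Y_{ij}|\le\lambda\min\{\gamma_{ij},1\}$ and $Y_{ij}G^*_{ij}\ge\lambda\varepsilon\chi_{ij}/2$. Also,

$$|Y_{ij}Z_{ij}|\le\lambda\sqrt{\chi_{ij}}\,|Z_{ij}|\le\lambda\varepsilon\chi_{ij}/4+\lambda Z_{ij}^2/\varepsilon.$$

As in [13], we test the stationarity condition against the error. Since $H=Z-G^*$ outside $\Omega$, this gives

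$$\|B^*\|_*-\|B_0\|_*\le\langle Y,H\rangle\le\lambda w\|H\|_\diamond-\frac{\lambda\varepsilon}4\chi+\frac\lambda\varepsilon\|Z\|_F^2. \tag{27}$$

Let $H'$ equal $H$ on $\Omega$, equal $-G^*$ at the positions outside $\Omega$ where $\gamma_{ij}>1$, and vanish elsewhere. Then $F=H-H'$ satisfies $\|F\|_F^2\le2\varepsilon^2\chi+2\|Z\|_F^2$.

We estimate $\int\Lambda_t\,dt$ by splitting the integral at $t_0=Mnu_0$, where $u_0=(\varepsilon/M)^{1/(1-\theta)}\le1$. Note that $u_0^{-\theta}=(M/\varepsilon)^{1-q_s}\le n\lambda_0$. By (21), with $N=2n$,

$$\int_0^{t_0}NL(t)\,dt\lesssim n\varepsilon,\qquad\|F\|_F\int_{t_0}^\infty\sqrt{NL(t)}\,\frac{dt}t\lesssim\sqrt{n\lambda_0}\,\|F\|_F\le n\varepsilon+\frac{\lambda_0}\varepsilon\|F\|_F^2.$$

The remaining contribution is $\sum_{i,j}\varphi_0(|H'_{ij}|)$, where $\varphi_0(a)=\int_{t_0}^\infty L(t)\min\{a/t,L(t)\}\,dt$. We claim that

$$\varphi_0(a)\lesssim\lambda_0a\qquad\text{and}\qquad\varphi_0(a)\lesssim\lambda_0\varepsilon\,(a/\varepsilon)^q. \tag{28}$$

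The first bound follows from $\int_{t_0}^\infty L(t)\,dt/t\lesssim u_0^{-\theta}/n$. For $q=q_s$, the second bound follows from (22). For $q\ne q_s$, we use $\min\{x,y\}\le x^qy^{1-q}$ and the identity $1-q-\theta(2-q)=(1-\theta)(q_s-q)$ to get

$$\varphi_0(a)\lesssim\frac{M^{1-q}a^q}n\int_{u_0}^\infty u^{-q}\zeta(u)^{2-q}\,du\lesssim\frac{M^{1-q}a^q}n\max\Big\{1,\Big(\frac M\varepsilon\Big)^{q-q_s}\Big\}=\lambda_0\varepsilon\Big(\frac a\varepsilon\Big)^q.$$

We apply the first bound in (28) on $\Omega$ and the second outside $\Omega$. This gives

$$\int_0^\infty\Lambda_t\,dt\lesssim n\varepsilon+\lambda_0\Big(w\|H\|_\diamond+\varepsilon\chi+\frac{\|Z\|_F^2}\varepsilon\Big).$$

Since $\lambda_0\le\lambda/C_3$, Theorem 1 and (27) yield, for $C_3$ large enough,

$$c_0\|H\|_\diamond\le2\lambda w\|H\|_\diamond+\frac{2\lambda}\varepsilon\|Z\|_F^2+O(n\varepsilon).$$

The choice $c_3=c_0/4$ proves the main bound. The last statement follows from (6). □

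### 4.3 The Choice of the Parameters

For small $\delta$, condition (26) can be met with $\varepsilon$ of order $M\delta^{s-1/2}$ when $q\ge q_s$, and of order $M\delta^{1/(1-q)}$ when $q<q_s$. Theorem 3 then applies to any method that produces a stationary point, whatever its initialization.

The two theorems meet at $q=q_s$. For this exponent, the lower bounds in (23) and (26) both require only that $\mu$ exceed a constant times $M^{1-q}/n$. This value does not depend on the glyph.

If $D$ is the sample of a fixed nonzero $f\in\mathcal C^s(M)$ with $s>1/2$, then the parameter (3) is also of order $1/n$ as $n\to\infty$. Indeed, $\|D\|_q^q$ is of order $n^2$, while $\|D\|_*$ lies between $\|D\|_F$ and $O(Mn)$ by (14) and Lemma 1. The last bound is a discrete form of the classical fact that such kernels are of trace class; see [4].

## 5 Sharpness of the Results

The first two examples use the matrices

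$$T_0=\begin{bmatrix}0&1\\1&1\end{bmatrix},\qquad T_1=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad\|T_0\|_*=\sqrt5>2=\|T_1\|_*.$$

### 5.1 Example 1: Exponents Above the Critical Value

Where two narrow ridges cross, a tall spike can lower the nuclear norm. For $q>q_s$, the penalty is too weak to prevent this.

**Theorem 4** *For every $s>1/2$ there is a nonzero $f\in\mathcal C^s(1)$ with the following property. Let $\max\{q_s,0\}<q\le1$ and $\kappa>0$, and let $D$ be the sample of $f$. For all sufficiently large $n$ and all $0<\mu\le\kappa/n$, every global minimizer of (1) has $G^*\ne0$.*

*Proof* Take disjoint intervals $I_m\subset(0,1)$, $m\ge1$, with left endpoints $a_m$. Let $v_m$ be a smooth function of unit $L^2$ norm supported in the interior of the right half of $I_m$. Fix $\psi\in C_c^\infty(0,1)$ of unit $L^2$ norm. For $k_m>2/|I_m|$, define

$$g_m(x)=\sqrt{k_m}\,\psi\big(k_m(x-a_m)\big),\qquad b_m=\frac{k_m^{-s-1/2}}{\log k_m},$$

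$$f_m(x,y)=b_m\big(g_m(x)v_m(y)+v_m(x)g_m(y)+v_m(x)v_m(y)\big).$$

For fixed $m$, the sections of $f_m$ have $C^s$ norm $O(1/\log k_m)$. Choose $k_m\ge m$ so large that $f_m\in\mathcal C^s(2^{-m})$, and set $f=\sum_mf_m$.

The sample $D$ is block diagonal. Let $G$ be the sample of $-b_mg_m(x)g_m(y)$. Passing from $D$ to $D-G$ changes only the $m$th block, whose coefficient matrix with respect to $g_m,v_m$ changes from $T_0$ to $T_1$. Convergence of Riemann sums gives, as $n\to\infty$,

$$\frac{\|D\|_*-\|D-G\|_*}n\to(\sqrt5-2)\,b_m,\qquad\frac{\|G\|_q^q}{n^2}\to b_m^qk_m^{q-2}\Big(\int|\psi|^q\Big)^2.$$

The ratio of these limits is a constant times

$$k_m^{1-(s-1/2)(1-q)}(\log k_m)^{q-1},$$

which tends to infinity with $m$ because $q>q_s$. Fix $m$ such that the ratio exceeds $\kappa/q$. Then $J(D-G,G)<J(D,0)$ for all large $n$ and all $\mu\le\kappa/n$. □

Together with Theorem 2(iii) and Sect. 4.3, this settles the behavior of the rule (3) on nonzero uncarved surfaces. If $q\le q_s$, each such $C^s$ surface is returned unchanged on all fine grids by some fixed multiple of $\overline\mu$, which may depend on the surface. If $q>q_s$, there is a $C^s$ surface for which no fixed multiple achieves this.

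### 5.2 Example 2: The Loss of Half a Derivative

**Theorem 5** *Let $s>3/2$, $p=4^j$ with $j\ge1$, and $n=2pw$, so that $\delta=1/(2p)$. There are a sample $B_0$ of a function in $\mathcal C^s(1)$ and a glyph $G_0$ of depth $1$ satisfying Assumption 2, with the following property. If $0<q\le q_s$ and (23) holds with $M=C_s$ and $h=1$, then every global minimizer of (1) for $D=B_0+G_0$ satisfies*

$$\frac1{|\Omega|}\sum_\Omega|(G^*-G_0)_{ij}|\ge c\,\delta^{s-1/2},$$

*where $c>0$ depends only on $s$.*

The range (23) is nonempty for all large $j$.

*Proof* Let $O_1\in\mathbb R^{4\times4}$ represent left multiplication by the unit quaternion $(1+\mathbf i+\mathbf j+\mathbf k)/2$, whose square is $(-1+\mathbf i+\mathbf j+\mathbf k)/2$. Let $O$ be the $j$th Kronecker power of $O_1$. Both $O$ and $O^2$ are orthogonal, with entries $\pm p^{-1/2}$. For $k=0,1$, define

$$A_k=\sqrt p\,\operatorname{diag}(I_p,O)\,(T_k\otimes I_p)\operatorname{diag}(I_p,O).$$

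The entries of $A_0$ lie in $\{0,\pm1\}$. Moreover,

$$A_1-A_0=\sqrt p\,\operatorname{diag}(I_p,0),\qquad\|A_0\|_*-\|A_1\|_*=(\sqrt5-2)\,p^{3/2}.$$

Take $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. For a small constant $0<\gamma\le1$, the function

$$f(x,y)=\gamma\delta^s\sum_{a,b=1}^{2p}(A_0)_{ab}\,\psi(x/\delta-a+1)\,\psi(y/\delta-b+1)$$

belongs to $\mathcal C^s(1)$. Its sample is $B_0=\gamma\delta^sA_0\otimes zz^T$, where $z_l=\psi((l-1/2)/w)$ for $1\le l\le w$. We have $\|z\|^2\ge w/3$.

Let $\Omega$ consist of the first $p$ diagonal blocks of size $w\times w$, and let $G_0$ equal $1$ on $\Omega$. Then $|\Omega|=nw/2$. The matrix $H_0=\gamma\delta^s(A_1-A_0)\otimes zz^T$ is supported in $\Omega$ and has entries in $[0,1]$. Passing from $(B_0,G_0)$ to $(B_0+H_0,G_0-H_0)$ therefore does not increase the penalty. It lowers the nuclear norm by at least a constant times $n\delta^{s-1/2}$.

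A global minimizer lowers $J$ at least as much. Let $\bar a$ be its mean error on $\Omega$. Then (25), (22), and Jensen's inequality give

$$n\delta^{s-1/2}\lesssim\frac1n\sum_\Omega|(G^*-G_0)_{ij}|^{q_s}\le\frac w2\,\bar a^{\,q_s}.$$

Hence $\delta^{s-3/2}\lesssim\bar a^{\,q_s}$, which is the claim. □

### 5.3 Example 3: Comparison with the Convex Model

Corollary 1 has no counterpart for $q=1$, even for an analytic surface.

**Proposition 2** *Let $B_0$ be the sample of $e^{xy}$. Let $G_0$ equal $h>0$ on $\mathcal I\times\mathcal I$ and vanish elsewhere, where $2\le|\mathcal I|=w<n/4$. For $D=B_0+G_0$, $q=1$, and any $\mu>0$, no minimizer of (1) satisfies $\operatorname{sign}G^*=\operatorname{sign}G_0$.*

*Proof* Suppose that such a minimizer exists. The problem is convex and $D$ is symmetric, so after averaging with the transpose we may assume that $B^*$ and $G^*$ are symmetric. By optimality, the nuclear norm has a subgradient $Y$ at $B^*$ with $\|Y\|_\infty\le\mu$ and $Y=\mu$ on $\mathcal I\times\mathcal I$. Hence $\mu w\le\|Y\|\le1$, and $\mu\le1/2$.

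The Taylor series of $e^{xy}$ and the invertibility of Vandermonde matrices show that $B_0$ is positive definite. Since $B^*$ shares a principal submatrix of order $n-w$ with $B_0$, it has at least $n-w$ positive eigenvalues. In an orthonormal eigenbasis of $B^*$, the corresponding vectors satisfy $v^TYv=1$, and the others satisfy $v^TYv\ge-1$. Therefore

$$n\mu\ge\operatorname{tr}Y\ge n-2w>n/2,$$

which contradicts $\mu\le1/2$. □

## 6 Conclusion

The LRS model can extract thin glyphs from backgrounds that are smooth but not of low rank. The reason is Theorem 1, which bounds the possible decrease of the nuclear norm by a concave function of the entries of the perturbation. For $C^s$ surfaces with $s>3/2$, this function is bounded by a power with exponent $q_s=(2s-3)/(2s-1)$. This is the largest $q$ for which regularization parameters of order $1/n$ rule out spurious glyphs on all such surfaces.

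For $q\le q_s$, noise-free data, and parameters in the range (23), the worst-case mean error on the glyph is of exact order $\delta^{s-1/2}$. Under (26), all stationary points of the smoothed model obey an error bound. We have not treated stationary points for values of $\varepsilon$ smaller than (26) allows, and we do not claim that the range of $\beta$ in Corollary 1 is optimal.

## References

1. Agarwal, A., Negahban, S., Wainwright, M.J.: Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. Ann. Stat. **40**(2), 1171–1197 (2012)
2. Alaoui, A., Mahoney, M.W.: Fast randomized kernel ridge regression with statistical guarantees. In: Advances in Neural Information Processing Systems, vol. 28 (2015)
3. Azzarelli, A., Buccini, A., El Hachimi, A., Reichel, L.: Low-rank and sparse splitting for glyph extraction. J. Sci. Comput. **109**, 71 (2026)
4. Birman, M.Sh., Solomyak, M.Z.: Estimates of singular numbers of integral operators. Russ. Math. Surv. **32**(1), 15–89 (1977)
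5. Candès, E.J., Li, X., Ma, Y., Wright, J.: Robust principal component analysis? J. ACM **58**(3), 1–37 (2011)
6. Chandrasekaran, V., Sanghavi, S., Parrilo, P.A., Willsky, A.S.: Rank-sparsity incoherence for matrix decomposition. SIAM J. Optim. **21**(2), 572–596 (2011)
7. Chatterjee, S.: A deterministic theory of low rank matrix completion. arXiv:1910.01079 (2019)
8. Chen, X., Xu, F., Ye, Y.: Lower bound theory of nonzero entries in solutions of ℓ_2-ℓ_p minimization. SIAM J. Sci. Comput. **32**(5), 2832–2852 (2010)
9. Dereziński, M., Khanna, R., Mahoney, M.W.: Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In: Advances in Neural Information Processing Systems, vol. 33 (2020)
10. Deshpande, A., Rademacher, L., Vempala, S., Wang, G.: Matrix approximation and projective clustering via volume sampling. Theory Comput. **2**, 225–247 (2006)
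11. Gong, P., Lai, L., Ma, J.: Certifying optimality in nonconvex robust PCA. arXiv:2601.21333 (2026)
12. Hsu, D., Kakade, S.M., Zhang, T.: Robust matrix decomposition with sparse corruptions. IEEE Trans. Inf. Theory **57**(11), 7221–7234 (2011)
13. Loh, P.-L., Wainwright, M.J.: Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. J. Mach. Learn. Res. **16**, 559–616 (2015)
14. Netrapalli, P., Niranjan, U.N., Sanghavi, S., Anandkumar, A., Jain, P.: Non-convex robust PCA. In: Advances in Neural Information Processing Systems, vol. 27 (2014)
15. Sagan, A., Mitchell, J.E.: Provable low rank plus sparse matrix separation via nonconvex regularizers. arXiv:2109.12713 (2021)
16. Xiang, Y., Zhang, T., Wang, X., Shojaie, A., Simon, N.: On the optimality of nuclear-norm-based matrix completion for problems with smooth non-linear structure. arXiv:2105.01874 (2021)
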